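# The smallest efficiency loss in data-driven distributionally robust convex multiobjective optimization

Claude

*Autonomous unpublished manuscript*

**Abstract**
We determine, up to absolute constants, how many independent observations are needed to build an ambiguity set that contains the unknown distribution and whose robust efficient frontier is within $\varepsilon$ of the true one. The $m$ objectives are expectations, or minimized expectations, of bounded convex Lipschitz losses on a bounded convex Euclidean domain of unrestricted dimension. At a fixed confidence level, the worst-case answer is $\sqrt m/\varepsilon^2$ when $m\le\varepsilon^{-2}$ and $\log(em\varepsilon^2)/\varepsilon^3$ otherwise. The same number is necessary and sufficient for estimating the frontier, and for solving all weighted-sum problems at once. The results apply to the vector CVaR at fixed significance levels.

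**Keywords** Distributional robustness · Multiobjective optimization · Efficiency loss · Sample complexity · Generic chaining · Risk measures

## 1 Introduction

A decision-maker who knows a distribution only through a sample can replace each objective by its worst value over an ambiguity set. If the set contains the true distribution, every point of the robust frontier is a valid guarantee. The price is a loss of efficiency, since the robust frontier lies above the true one.

La Torre and Rocca (2024) proposed this multiobjective model as a response to estimation error. They bounded the loss in terms of the Monge–Kantorovich diameter of a given ambiguity set. Their work leads to a basic question: *how small can the loss be made with $N$ observations?* The diameter bound does not answer it. For the uniform law on $[0,1]^D$, $D\ge3$, a ball around the empirical distribution needs a radius of order $N^{-1/D}$ to contain the true one (Dudley, 1969).

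This paper answers the question for convex $1$-Lipschitz losses with values in $[-1,1]$, defined on a convex subset of a Euclidean unit ball of any dimension. Set

$$
N_m(\varepsilon)=\begin{cases}\sqrt m/\varepsilon^2,& m\varepsilon^2\le1,\\[2pt] \log(em\varepsilon^2)/\varepsilon^3,& m\varepsilon^2>1.\end{cases}\tag{1}
$$

Let $\varepsilon\le1/200$ and $\beta\le1/8$. We prove that order $N_m(\varepsilon)+\varepsilon^{-2}\log(1/\beta)$ observations are sufficient, and in the worst case necessary, to obtain both coverage and a loss of at most $\varepsilon$ with probability $1-\beta$. For large samples and fixed confidence, the optimal loss is thus of order $m^{1/4}/\sqrt N$. The lower bound holds even for estimating the frontier, so robustness costs only a constant factor in data.

For one objective, the dimension-free sample size $\varepsilon^{-2}$ is classical (Nemirovski et al., 2009; Shalev-Shwartz et al., 2009; see also Liu & Tong, 2024). Van Parys et al. (2021) identify optimal ambiguity sets for one objective in a large-deviation regime. For several objectives, sample average approximation is studied by Fliege and Xu (2011) and Bonnel and Collonge (2014), and asymptotic confidence regions by Hunter and Pasupathy (2022).

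Finite-sample bounds for all trade-offs appear in Cortes et al. (2020), Súkeník and Lampert (2022) and Wegel et al. (2025). They rest on capacity measures of the loss class. For our class, uniform convergence requires a sample size proportional to the number of variables (Feldman, 2016). The dimension can be avoided by running stochastic approximation on a grid of weights, at a cost of order $m\varepsilon^{-2}\log(1/\varepsilon)$. To our knowledge, neither regime of (1) appears in the literature.

The paper is organized as follows. Section 2 describes the models covered. Section 3 collects probabilistic tools, and Sect. 4 treats frontiers and scalarization. Section 5 proves the upper bounds and Sect. 6 their optimality. Section 7 deals with risk measures, and Sects. 8 and 9 close the paper.

## 2 Motivating examples

Let $X\subset\mathbb R^n$ and $T$ be nonempty compact convex subsets of Euclidean spaces, and let $\Omega$ be a measurable space. We consider the objectives

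$$
z_j(x,\mu)=\min_{t\in T}\mathbb E_\mu\,\psi_j(x,t,\omega),\qquad j=1,\dots,m.\tag{2}
$$

The functions $\psi_j$ are known and the distribution $\mu$ is unknown.

**Assumption A** The set $X\times T$ lies in the Euclidean unit ball. Each $\psi_j$ takes values in $[-1,1]$, is measurable in $\omega$, and is convex and $1$-Lipschitz in $(x,t)$.

Other bounds reduce to these by rescaling. Let $\phi_j(x,\omega)$ be a bounded loss that is convex and uniformly Lipschitz in $x$. After rescaling, the following criteria satisfy Assumption A.

- **Expected loss.** Take $\psi_j=\phi_j$ and $T=\{0\}$.
- **Variance.** If $\phi_j$ is affine in $x$, take $\psi_j=(\phi_j-t)^2$.
- **CVaR at level $\alpha_j$.** Take $\psi_j=t+(\phi_j-t)_+/\alpha_j$ (Rockafellar & Uryasev, 2002).
- **Worst expectation over a Monge–Kantorovich ball of radius $\rho$ around $\mu$.** If $(\Omega,d)$ is compact and $\phi_j$ is $L$-Lipschitz in $\omega$, take $T=[0,L]$ and $\psi_j=t\rho+\max_{\omega'}[\phi_j(x,\omega')-t\,d(\omega,\omega')]$ (Gao & Kleywegt, 2023).

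## 3 Mathematical preliminaries

We write $\mu h=\mathbb E_\mu h$ and usually omit the argument $\omega$. The empirical distribution of $N$ independent observations is $\mu_N$. The Euclidean norm is $\|\cdot\|$, while $\|\cdot\|_2$ and $\operatorname{dist}$ refer to $L^2(\mu)$. The notation $a\lesssim b$ means $a\le Cb$ for an absolute constant $C$.

A convex $1$-Lipschitz function on a convex set extends to the whole space with the same properties, and subgradients refer to this extension. Every subgradient of an expectation of such functions is the expectation of a measurable selection of subgradients (Shapiro et al., 2009, Chap. 7).

We use the inequality of Bousquet (2002) in the following form. Take a separable class of functions bounded by an absolute constant, with $\|h\|_2\le\sigma$, and let $s\ge1$. With probability at least $1-e^{-s}$,

$$
\sup_h|(\mu_N-\mu)h|\lesssim\mathbb E\sup_h|(\mu_N-\mu)h|+\sigma\sqrt{s/N}+s/N.\tag{3}
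$$

For a single function the first term can be dropped, which gives Bernstein's inequality.

**Lemma 3.1**

*(i) Let $W_i\in[0,6]$ be a finite adapted sequence with conditional means $\bar W_i$. With probability at least $1-2e^{-s}$,*
$$\tfrac12\sum\bar W_i-6s\le\sum W_i\le2\sum\bar W_i+6s.$$

*(ii) If $S$ is a sum of independent centered variables bounded in absolute value by $4$, then $\mathbb P(S\ge-4)\ge1/16$.*

*Proof* (i) For $a\in[0,1]$ we have $e^{-a}\le1-a/2$ and $e^a\le1+2a$. Hence $\exp(\sum(\bar W_i/2-W_i)/6)$ and $\exp(\sum(W_i-2\bar W_i)/6)$ have mean at most one. Apply Markov's inequality.

(ii) Let $\sigma^2=\mathbb ES^2$. If $\sigma\le4$, use Cantelli's inequality. Otherwise $\mathbb ES^4\le3\sigma^4+16\sigma^2\le4\sigma^4$, so Hölder's inequality gives $\mathbb E|S|\ge\sigma/2$. Then $\sigma/4\le\mathbb ES_+\le\sigma\,\mathbb P(S>0)^{1/2}$. □

Let $g(\omega)$ be a vector in a Euclidean space, with $\|g\|\le2$. The operator $Gp=\langle g,p\rangle$ maps that space into $L^2(\mu)$. Let $a_r(G)$ be the least radius for which $2^{2^r}$ balls cover the image of the unit ball. This image is an ellipsoid whose squared semiaxes sum to $\mu\|g\|^2\le4$. The adjoint gives an ellipsoid with the same semiaxes, so $a_r(G^*)=a_r(G)$. The entropy estimate of Carl (1981), stated in van Handel (2018, Lemma 3.2), gives

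$$
\sum_{r\ge0}2^ra_r(G)^2\lesssim1.\tag{4}
$$

Let $\mathcal F$ be a finite class of functions with values in $[-1,1]$, and let $R\ge0$ be the least integer with $|\mathcal F|\le2^{2^R}$. Nonempty subsets $\mathcal F_0,\dots,\mathcal F_R$ form an *admissible sequence* if $|\mathcal F_r|\le2^{2^r}$ and $\mathcal F_R=\mathcal F$. Put

$$\gamma(h)=\sum_{r=0}^R2^{r/2}\operatorname{dist}(h,\mathcal F_r).$$

The next lemma is a pointwise form of generic chaining (Talagrand, 2014).

**Lemma 3.2** *There is an absolute constant $C_0$ such that, for $u\ge1$, with probability at least $1-e^{-u}$,*

$$
|(\mu_N-\mu)h|\le C_0\Big(\frac{\gamma(h)+\sqrt u}{\sqrt N}+\frac{2^R+u}N\Big)\qquad\text{for all }h\in\mathcal F.\tag{5}
$$

*Proof* If $2^R\le u$, use Bernstein's inequality and a union bound. Otherwise let $r_0$ be least with $2^{r_0}\ge u$. Apply Bernstein's inequality with $s=5\cdot2^{r_0}$ to the members of $\mathcal F_{r_0}$, and with $s=5\cdot2^r$ to the differences in $\mathcal F_{r+1}-\mathcal F_r$, for $r_0\le r<R$. The failure probabilities sum to at most $e^{-u}$. Now telescope along the points of $\mathcal F_r$ nearest to $h$, ending at $h$ itself. □

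## 4 Multiobjective optimization

Assumption A is in force from now on. For a nonempty set $\mathcal A$ of distributions, the robust problem of La Torre and Rocca (2024) is

$$
\min_{x\in X}\,(Z_1^{\mathcal A}(x),\dots,Z_m^{\mathcal A}(x)),\qquad Z_j^{\mathcal A}(x)=\sup_{\nu\in\mathcal A}z_j(x,\nu).\tag{DRMP}
$$

Each $Z_j^{\mathcal A}$ is convex and $1$-Lipschitz. For $\lambda$ in the unit simplex $\Delta\subset\mathbb R^m$, let

$$v_{\mathcal A}(\lambda)=\min_{x\in X}\lambda\cdot Z^{\mathcal A}(x),\qquad v_\mu=v_{\{\mu\}}.$$

Following Kuroiwa (2001), write $U\le^lV$ if $V\subset U+\mathbb R_+^m$. The set $Z^{\mathcal A}(X)+\mathbb R^m_+$ is closed and convex, so separation gives

$$
Z^{\mathcal A}(X)\le^l z(X,\mu)+\varepsilon\mathbf 1\iff v_{\mathcal A}\le v_\mu+\varepsilon\ \text{ on }\Delta.\tag{6}
$$

The least such $\varepsilon$ is the *efficiency loss*. Likewise, $\max_\Delta|v_\nu-v_\mu|$ is the Hausdorff distance, in the maximum norm, between $z(X,\nu)+\mathbb R^m_+$ and $z(X,\mu)+\mathbb R^m_+$.

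**Definition 4.1** We consider three tasks, each to be solved from a sample.

- **(R)** Find a set $\mathcal A$ that contains $\mu$ and has efficiency loss at most $\varepsilon$.
- **(F)** Find a function $\hat v$ with $|\hat v-v_\mu|\le\varepsilon$ on $\Delta$.
- **(S)** Find a map $\hat x:\Delta\to X$ with $\lambda\cdot z(\hat x(\lambda),\mu)\le v_\mu(\lambda)+\varepsilon$ for all $\lambda\in\Delta$.

A solution of (R) also solves (F) and (S), through $v_{\mathcal A}$ and its minimizers.

Let $\Lambda_k=\Delta\cap k^{-1}\mathbb Z^m$. The following lemma, a variant of Maurey's sampling argument (Pisier, 1981), reduces the frontier to these weights.

**Lemma 4.1** *Let $\kappa\in\Lambda_k$ be the frequency vector of $k$ independent indices with law $\lambda$. For every nonempty $\mathcal A$,*
$$\mathbb Ev_{\mathcal A}(\kappa)\le v_{\mathcal A}(\lambda)\le\mathbb Ev_{\mathcal A}(\kappa)+k^{-1/2}.$$

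*Proof* The first inequality follows from concavity. For the second, let $x_\kappa$ attain $v_{\mathcal A}(\kappa)$ and put $\bar x=\mathbb Ex_\kappa$. Choose $g_j\in\partial Z_j^{\mathcal A}(\bar x)$ and write $g_\kappa=\sum_j\kappa_jg_j$. Then

$$
\mathbb Ev_{\mathcal A}(\kappa)\ge\lambda\cdot Z^{\mathcal A}(\bar x)+\mathbb E\langle g_\kappa,x_\kappa-\bar x\rangle\ge v_{\mathcal A}(\lambda)+\mathbb E\langle g_\kappa-g_\lambda,x_\kappa\rangle.
$$

Finally, $\|x_\kappa\|\le1$ and $\mathbb E\|g_\kappa-g_\lambda\|^2\le1/k$. □

For $0<\varepsilon\le1$ we set

$$
I=\lceil\log_2(1/\varepsilon)\rceil,\quad\Lambda=\Lambda_{4^I},\quad H_i=\log_2(2m|\Lambda_{4^i}|),\quad H=H_I,\quad\Gamma=\varepsilon\sqrt{N_m(\varepsilon)}\ge1.
$$

**Lemma 4.2** *We have $H_i\le H_{i+1}\le4H_i$ and $\sum_{i=0}^I\sqrt{2^{-i}H_i}\lesssim\Gamma$. In particular, $H_0\lesssim\Gamma^2$ and $\varepsilon H\lesssim\Gamma^2$.*

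*Proof* The set $\Lambda_{4k}$ contains $\Lambda_k$ and consists of averages of four of its points. This gives the first claim.

Since $m\le|\Lambda_k|\le\binom{m+k}k$, the summand with $k=4^i$ is at most a constant times

$$
k^{1/4}\sqrt{\log(5em/k)}\quad\text{if }k\le4m,\qquad\quad m^{1/2}k^{-1/4}\sqrt{\log(2ek/m)}\quad\text{if }k\ge m.
$$

Summing over all powers of four gives $O(m^{1/4})$, which settles the case $m\varepsilon^2\le1$. Otherwise $\varepsilon^{-2}\le4^I<4\varepsilon^{-2}<4m$. The sum is then at most a constant times the first expression at $k=4^I$, which is $O(\Gamma)$. □

## 5 Main results

Fix $\mu$ and write $v=v_\mu$. Let $Y=X\times T^m$. For $y=(x,t_1,\dots,t_m)\in Y$, put $y^j=(x,t_j)$ and

$$
f_\lambda(y)=\sum_j\lambda_j\psi_j(y^j),\qquad\mathcal E_\lambda(y)=\mu f_\lambda(y)-v(\lambda),\qquad\|y\|_\lambda^2=\sum_j\lambda_j\|y^j\|^2.
$$

The excess $\mathcal E_\lambda$ is convex and has minimum zero. Moreover, $|\mathcal E_\lambda-\mathcal E_\kappa|\le2\|\lambda-\kappa\|_1$.

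When $\lambda$ is fixed we may ignore the variables $t_j$ with $\lambda_j=0$. Then $\|\cdot\|_\lambda$ is a Euclidean norm, $Y$ lies in its unit ball, and $f_\lambda$ is $1$-Lipschitz.

Choose a minimizer $y_\lambda$ of $\mathcal E_\lambda$. First-order optimality provides measurable subgradients $g_{j\lambda}(\omega)\in\partial\psi_j(y_\lambda^j,\omega)$ such that $\sum_j\lambda_j\langle\mu g_{j\lambda},y^j-y_\lambda^j\rangle\ge0$ on $Y$. Define

$$
\ell_{j\lambda}(p)=\psi_j(y^j_\lambda)+\langle g_{j\lambda},p-y^j_\lambda\rangle,\qquad D_{j\lambda}=\psi_j-\ell_{j\lambda},\qquad G_{j\lambda}p=\langle g_{j\lambda},p\rangle.
$$

For $p\in X\times T$ and $y\in Y$ we then have

$$
0\le D_{j\lambda}(p)\le4,\qquad\|D_{j\lambda}(p)\|_2^2\le4\mu D_{j\lambda}(p),\qquad\sum_j\lambda_j\,\mu D_{j\lambda}(y^j)\le\mathcal E_\lambda(y).\tag{7}
$$

Thus a loss is close to an affine function at nearly optimal points. Carmon et al. (2024) used this fact for a single objective. We use it along the whole frontier and at every scale.

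The next proposition is the central estimate. Its second step adapts the interpolation method of van Handel (2018), and serves to remove a logarithmic factor when $m$ is small.

**Proposition 5.1** *Let $\mathcal C$ be a nonempty finite set of pairs $(\lambda,y)\in\Delta\times Y$ with $\mathcal E_\lambda(y)\le\varepsilon$, and suppose $\log|\mathcal C|\lesssim H$. Then the class $\mathcal F=\{\psi_j(y^j):(\lambda,y)\in\mathcal C,\ j\le m\}$ satisfies $2^R\lesssim H$ and has an admissible sequence such that*

$$\sum_j\lambda_j\,\gamma(\psi_j(y^j))\lesssim\Gamma\qquad\text{for all }(\lambda,y)\in\mathcal C.$$

*Proof* The bound on $R$ is immediate. Call an integer $r$ a *level* if $H_0\le2^r\le2^R$. For each level we construct $V_r\subset L^2(\mu)$, with $\log|V_r|\lesssim2^r$, such that

$$
\sum_j\lambda_j\sum_r2^{r/2}\operatorname{dist}(\psi_j(y^j),V_r)\lesssim\Gamma\qquad\text{for all }(\lambda,y)\in\mathcal C.\tag{8}
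$$

This suffices. Moving each point of $V_r$ to a nearest point of $\mathcal F$ at most doubles the distances. The resulting set serves as $\mathcal F_{r+c}$ for a suitable absolute integer $c$, whenever $r+c<R$. At the remaining initial indices we use singletons, at a total cost $O(\sqrt{H_0})=O(\Gamma)$.

Let $r_*$ be the least integer with $2^{r_*}\ge m^2$.

*Step 1: levels $r\le r_*$.* Let $i=i(r)$ be the largest index $i\le I$ with $H_i\le2^r$. For each $j$ and each $\kappa\in\Lambda_{4^i}$, use (4) to cover $\ell_{j\kappa}(X\times T)$ by $2^{2^r}$ balls of radius $O(2^{-r/2})$. Let $V_r$ be the set of all the centers, so that $|V_r|\le2^{2^{r+1}}$.

Fix $(\lambda,y)\in\mathcal C$ and put $\delta_j=\min_{\kappa\in\Lambda_{4^i}}\mu D_{j\kappa}(y^j)$. By (7), $\sum_j\kappa_j\delta_j\le\mathcal E_\kappa(y)$ for every $\kappa\in\Lambda_{4^i}$. Averaging over the random $\kappa$ of Lemma 4.1 gives

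$$\sum_j\lambda_j\delta_j\le\mathcal E_\lambda(y)+2^{-i}\le3\cdot2^{-i}.$$

By (7) and Jensen's inequality,

$$\sum_j\lambda_j2^{r/2}\operatorname{dist}(\psi_j(y^j),V_r)\lesssim2^{r/2}2^{-i(r)/2}+1.$$

All levels with $i(r)=i$ satisfy $2^r\lesssim H_i$. By Lemma 4.2, the first terms on the right therefore sum to $O(\Gamma)$.

The second terms sum to at most $1+\min(r_*,R)$. If $m\varepsilon^2\le1$, then $r_*\lesssim m^{1/4}=\Gamma$. Otherwise $\Gamma^2\ge1/\varepsilon$, so $2^R\lesssim H\lesssim\Gamma^4$ and $R\lesssim\Gamma$. In both cases these levels contribute $O(\Gamma)$ to (8).

*Step 2: levels $r>r_*$.* If such levels exist, then $m^2<2^R\lesssim H\lesssim m\log(e/\varepsilon)$. Hence $m\lesssim\log(e/\varepsilon)$ and

$$m\,2^R\varepsilon\lesssim\varepsilon\log^3(e/\varepsilon)\lesssim1.\tag{9}$$

Partition $\Delta$ into at most $(m4^r+1)^m=\exp(O(2^r))$ cells of $\ell_1$-diameter at most $4^{-r}$. Fix $j$ and a cell containing a weight that occurs in $\mathcal C$. Among these weights choose $\kappa$ minimizing $a_r(G_{j\kappa})$. Write $G=G_{j\kappa}$ and $a=a_r(G)$. Define

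$$
K=\{y^j:y\in Y,\ \mathcal E_\kappa(y)\le\varepsilon+4\cdot4^{-r}\},\qquad W=\{\ell_{j\kappa}(\Pi_K(2^{r/2}G^*\zeta)):\|\zeta\|_2\le1\},
$$

where $\Pi_K$ is the projection onto the compact convex set $K$.

The points $2^{r/2}G^*\zeta$ are covered by $2^{2^r}$ balls of radius $2^{r/2}a$. The projection maps each of these into a ball of the same radius. The image of such a ball under $\ell_{j\kappa}$ is covered by $2^{2^r}$ balls of radius $2^{r/2}a^2$. Hence $W$ is covered by $2^{2^{r+1}}$ balls of radius $2^{r/2}a^2$. Let $V_r$ collect their centers over all $j$ and all cells.

Now fix $(\lambda,y)\in\mathcal C$ and $j$ with $\lambda_j>0$. Let $\kappa_r,G_r,K_r,W_r$ be the objects attached to $j$ and to the cell of $\lambda$ at level $r$. Since $|\mathcal E_{\kappa_r}-\mathcal E_\lambda|\le2\cdot4^{-r}$, we have $y^j\in K_r$ and $K_{r+1}\subset K_r$.

For $p\in K_r$, (7) gives $\lambda_j\,\mu D_{j\kappa_r}(p)\le\varepsilon+8\cdot4^{-r}$. Therefore

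$$
\|\psi_j(p)-\ell_{j\kappa_r}(p)\|_2\le\eta_r:=2\sqrt{(\varepsilon+8\cdot4^{-r})/\lambda_j}\qquad(p\in K_r).\tag{10}
$$

Let $p_r$ attain

$$
M_r=\min_{p\in K_r}\Big\{\tfrac12\|p\|^2+2^{r/2}\|G_r(p-y^j)\|_2\Big\}\in[0,\tfrac12],
$$

and put $s_r=\|G_r(p_r-y^j)\|_2$. The optimality condition reads $p_r=\Pi_{K_r}(2^{r/2}G_r^*\zeta)$ for some $\zeta$ with $\|\zeta\|_2\le1$. Thus $\ell_{j\kappa_r}(p_r)\in W_r$. By (10) and the choice of $\kappa_r$,

$$
\operatorname{dist}(\psi_j(y^j),V_r)\le\eta_r+s_r+2^{r/2}a_r(G_{j\lambda})^2.\tag{11}
$$

Apply (10) to $p_{r+1}$ and $y^j$ at both levels $r$ and $r+1$. This gives $\|G_r(p_{r+1}-y^j)\|_2\le s_{r+1}+4\eta_r$. Since $p_{r+1}\in K_r$, it follows that

$$M_r\le M_{r+1}-(\sqrt2-1)2^{r/2}s_{r+1}+4\cdot2^{r/2}\eta_r.$$

At the first level of this step, $2^{r/2}s_r\le1/2$. Telescoping now yields $\sum_r2^{r/2}s_r\lesssim1+\sum_r2^{r/2}\eta_r$.

Finally, use (11), (4) and $\sum_j\sqrt{\lambda_j}\le\sqrt m$. The contribution of this step to (8) is at most a constant times

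$$1+\sqrt m\,\big(\sqrt{2^R\varepsilon}+2^{-r_*/2}\big),$$

which is $O(1)$ by (9) and the definition of $r_*$. □

In the rest of this section $u\ge1$, and *with high probability* means with probability at least $1-Ce^{-u}$. We assume

$$N\ge C_*(\Gamma^2+u)/\varepsilon^2\tag{12}$$

for a sufficiently large absolute constant $C_*$. By Lemma 4.2,

$$
\frac{\Gamma+\sqrt u}{\sqrt N}+\sqrt{\frac{\varepsilon(H+u)}N}+\frac{H+u+1/\varepsilon}N\lesssim\frac\varepsilon{\sqrt{C_*}},\tag{13}
$$

where the implied constant does not depend on $C_*$.

Put $\ell_\lambda(y)=\sum_j\lambda_j\ell_{j\lambda}(y^j)$ and define $A_\lambda$ and $B_\lambda$ by

$$A_\lambda=\ell_\lambda-\mu\ell_\lambda,\qquad f_\lambda=v(\lambda)+A_\lambda+B_\lambda.\tag{14}$$

In the norm $\|\cdot\|_\lambda$, the function $A_\lambda$ is affine and $2$-Lipschitz, and $B_\lambda$ is convex and $3$-Lipschitz. We have $B_\lambda=(f_\lambda-\ell_\lambda)+(\mu\ell_\lambda-v(\lambda))$, and both terms are nonnegative on $Y$. Hence

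$$0\le B_\lambda\le6,\qquad\mu B_\lambda=\mathcal E_\lambda,\qquad B_\lambda(y_\lambda)=0.$$

**Proposition 5.2** *Under (12), with high probability,*

$$|\mu_NA_\lambda(y)|\le\tfrac18\big(\varepsilon+\mathcal E_\lambda(y)\big)\qquad\text{for all }\lambda\in\Lambda,\ y\in Y.\tag{15}$$

*Proof* Let $Y_\lambda=\{y\in Y:\mathcal E_\lambda(y)\le\varepsilon\}$. By (4), this set has an $O(H^{-1/2})$-net $S_\lambda\subset Y_\lambda$ for the distance $\|A_\lambda(y)-A_\lambda(y')\|_2$, with $\log|S_\lambda|\lesssim H$.

At the net points we write

$$\mu_NA_\lambda=(\mu_N-\mu)f_\lambda-(\mu_N-\mu)B_\lambda.$$

For the first term, apply Proposition 5.1 and Lemma 3.2 to $\mathcal C=\{(\lambda,y):\lambda\in\Lambda,\ y\in S_\lambda\}$. For the second, use Bernstein's inequality with $\|B_\lambda(y)\|_2^2\le6\varepsilon$ and a union bound over $\mathcal C$. By (13), both terms are $O(\varepsilon/\sqrt{C_*})$ with high probability.

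Next, $A_\lambda(y)-A_\lambda(y')=\langle\xi,y-y'\rangle_\lambda$ with $\mu\xi=0$ and $\|\xi\|_\lambda\le2$. Apply (3), with $s=H+u$, to the differences between points of $Y_\lambda$ and their nearest net points. The expected supremum is at most $2\mathbb E\|\mu_N\xi\|_\lambda\le4/\sqrt N$, and $\sigma\lesssim H^{-1/2}$. After a union bound over $\Lambda$, the empirical means of these differences are $O(\sqrt{u/N}+(H+u)/N)$.

For large $C_*$ we conclude that $|\mu_NA_\lambda|\le\varepsilon/16$ on $Y_\lambda$. If $y\notin Y_\lambda$, put $\theta=\varepsilon/\mathcal E_\lambda(y)$. By convexity, $y_\lambda+\theta(y-y_\lambda)\in Y_\lambda$. Since $A_\lambda$ is affine, $|\mu_NA_\lambda(y)|\le\varepsilon/16+\varepsilon/(8\theta)$, which proves (15). □

We can now locate the empirical frontier.

**Theorem 5.1** *There is an absolute constant $C$ with the following property. Let Assumption A hold, $0<\varepsilon\le1$, $0<\beta\le1/8$, and*

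$$N\ge C\big(N_m(\varepsilon)+\varepsilon^{-2}\log(1/\beta)\big).\tag{16}$$

*Then, for every $\mu$, we have $\max_\Delta|v_{\mu_N}-v_\mu|\le\varepsilon$ with probability at least $1-\beta$.*

*Proof* Dropping one of $N$ observations changes $v_{\mu_N}$ by at most $2/N$. We may therefore rename $N$ and consider two independent halves of size $N$ satisfying (12), with empirical distributions $\mu'$ and $\mu''$. Let $\hat v=v_{(\mu'+\mu'')/2}$. With high probability both halves satisfy (15). Evaluation at $y_\lambda$ then gives $\hat v\le v+\varepsilon/8$ on $\Lambda$.

For the opposite inequality, we pair the affine part of each half with the nonnegative part of the other:

$$
2(\hat v(\lambda)-v(\lambda))\ge\min_Y(\mu'A_\lambda+\mu''B_\lambda)+\min_Y(\mu''A_\lambda+\mu'B_\lambda).\tag{17}
$$

Condition on a first half that satisfies (15). Run projected online subgradient descent on the $5$-Lipschitz convex functions $\mu'A_\lambda+B_\lambda(\cdot,\omega_i)$, where $\omega_i$ runs through the second half. The iterate $y_i$ depends only on earlier observations. For $L$-Lipschitz convex losses on a set of diameter $2$, this method has regret at most $2L\sqrt N$ with a suitable constant step (Zinkevich, 2003). Hence

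$$
\min_Y(\mu'A_\lambda+\mu''B_\lambda)\ge\frac1N\sum_i\big[\mu'A_\lambda(y_i)+B_\lambda(y_i,\omega_i)\big]-\frac{10}{\sqrt N}.
$$

Apply Lemma 3.1(i) with $s=H+u$, and then (15) and (13). With high probability, for all $\lambda\in\Lambda$, the right side is at least

$$
\frac3{8N}\sum_i\mathcal E_\lambda(y_i)-\frac\varepsilon8-\frac{6(H+u)}N-\frac{10}{\sqrt N}\ge-\varepsilon.
$$

The second minimum in (17) is symmetric. Thus $|\hat v-v|\le\varepsilon$ on $\Lambda$. Lemma 4.1, applied to both functions, gives $|\hat v-v|\le2\varepsilon$ on $\Delta$.

Dividing $\varepsilon$ by a constant changes $N_m(\varepsilon)$ by at most a constant factor. The theorem follows by doing so and taking $u$ to be a large multiple of $\log(1/\beta)$. □

Theorem 5.1 concerns values only. Empirical minimizers can be poor decisions even for $m=1$ (Shalev-Shwartz et al., 2009). We obtain good decisions by searching over subsequences of minibatch proximal steps. The steps themselves are those of Wang et al. (2017).

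**Proposition 5.3** *Under (12), there is a rule that uses $2N$ observations and returns points $\hat y_\lambda\in Y$ such that, with high probability, $\mathcal E_\lambda(\hat y_\lambda)\le\varepsilon$ for all $\lambda\in\Lambda$.*

*Proof* Fix $\lambda\in\Lambda$ and drop it from $f_\lambda$, $\mathcal E_\lambda$ and the norm. Let $\nu$ be the empirical distribution of a block of $b=\lceil600/\varepsilon\rceil$ observations, and define

$$P(y)=\arg\min_{p\in Y}\big\{\nu f(p)+\tfrac12\|p-y\|^2\big\}.$$

We claim that, for fixed $y$, with probability at least $1/25$,

$$\tfrac12\|y-y_\lambda\|^2-\tfrac12\|P(y)-y_\lambda\|^2\ge\mathcal E(P(y))-\varepsilon/2.\tag{18}$$

Write $P=P(y)$, and let $\bar y$ attain $M=\min_{p\in Y}\{\mathcal E(p)+\frac12\|p-y\|^2\}$. By strong convexity, replacing one observation moves $P$ by at most $2/b$. The exchange argument of Bousquet and Elisseeff (2002) then gives $\mathbb E(\mu-\nu)f(P)\le2/b$. So the nonnegative variable $\mathcal E(P)+\frac12\|P-y\|^2-M$ has mean at most $2/b$. With probability at least $0.99$,

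$$\mathcal E(P)\le M+200/b.\tag{19}$$

Choose subgradients $g(\omega)\in\partial f(\bar y,\omega)$ with $\langle\mu g+\bar y-y,p-\bar y\rangle\ge0$ for all $p\in Y$. By strong convexity, the left side of (18) is at least

$$
\begin{aligned}
\nu f(P)+\tfrac12\|P-y\|^2-\nu f(y_\lambda)
&\ge\nu f(\bar y)+\tfrac12\|\bar y-y\|^2-\nu f(y_\lambda)+\langle\nu g-\mu g,P-\bar y\rangle+\tfrac12\|P-\bar y\|^2\\
&\ge M+(\nu-\mu)\big(f(\bar y)-f(y_\lambda)\big)-\tfrac12\|\nu g-\mu g\|^2.
\end{aligned}
$$

By Lemma 3.1(ii), the middle term of the last line is at least $-4/b$ with probability at least $1/16$. By Markov's inequality, the final term is at least $-50/b$ with probability at least $0.99$. Together with (19), this proves the claim, since $254/b\le\varepsilon/2$ and $1/16-0.02>1/25$.

Take $q=\lceil300(1/\varepsilon+H+u)\rceil$ disjoint blocks. By (13), $qb\le N$. Starting from a fixed point of $Y$, either apply or skip the proximal map of each block in turn. This produces at most $2^q$ *candidates*, without knowledge of $\mu$.

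Consider the path that applies a block exactly when (18) holds at the current point. Every point on it is a candidate. Its number of steps stochastically dominates a binomial variable with parameters $q$ and $1/25$. It is therefore at least $q/50>4/\varepsilon$, except with probability $e^{-q/200}\le e^{-H-u}$. The left sides of (18) sum to at most $2$ along the path, so some candidate has excess at most $\varepsilon$. With high probability this holds for all $\lambda\in\Lambda$.

Let $\hat y_\lambda$ minimize $\mu_Nf$ over the candidates, using $N$ fresh observations. Apply (15), and apply Lemma 3.1(i) to $B_\lambda$ with $s=q+H+u$. With high probability, for all $\lambda\in\Lambda$, every candidate satisfies

$$\tfrac38\mathcal E(y)-\tfrac\varepsilon4\le\mu_Nf(y)-v(\lambda)\le\tfrac{17}8\mathcal E(y)+\tfrac\varepsilon4.$$

Hence $\mathcal E(\hat y_\lambda)\le7\varepsilon$. To finish, run the construction with $\varepsilon/7$, whose grid of weights contains $\Lambda$, and enlarge $C_*$. □

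The following theorem is the main result. Its ambiguity set consists of moment inequalities whose widths are learned from the data.

**Theorem 5.2** *Let Assumption A hold, $0<\varepsilon\le1$ and $0<\beta\le1/8$. Let $N$ satisfy (16) with a sufficiently large absolute constant. There is a rule that maps $N$ observations to a nonempty convex set $\mathcal A$, defined by finitely many moment inequalities, such that for every $\mu$, with probability at least $1-\beta$,*

$$\mu\in\mathcal A\qquad\text{and}\qquad z(X,\mu)\le^lZ^{\mathcal A}(X)\le^lz(X,\mu)+\varepsilon\mathbf1.\tag{20}$$

*Proof* After renaming $N$, we have $4N$ observations with $N$ satisfying (12). Use $2N$ of them to obtain the points $\hat y_\lambda$ of Proposition 5.3, and condition on its conclusion. Let

$$\mathcal F=\{\psi_j(\hat y_\lambda^j):\lambda\in\Lambda,\ j\le m\}.$$

Let $\mu'$ be the empirical distribution of the next $N$ observations. With $s=2H+u$, define

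$$\tilde d(h,h')^2=2\mu'(h-h')^2+12s/N.$$

By Lemma 3.1(i), with high probability, all pairs in $\mathcal F$ satisfy

$$\|h-h'\|_2\le\tilde d(h,h')\le2\|h-h'\|_2+5\sqrt{s/N}.\tag{21}$$

Define $\tilde\gamma$ like $\gamma$, with $\tilde d$ in place of the $L^2(\mu)$ distance. Among the finitely many admissible sequences, choose one minimizing

$$\max_{\lambda\in\Lambda}\sum_j\lambda_j\tilde\gamma(\psi_j(\hat y_\lambda^j)).$$

By Proposition 5.1 and (21), this minimum is $O(\Gamma+\sqrt{Hs/N})$. Let $w(h)$ be the right side of (5) with $\tilde\gamma$ in place of $\gamma$. It depends only on the data. By (13), for large $C_*$,

$$\sum_j\lambda_jw(\psi_j(\hat y_\lambda^j))\le\varepsilon/2\qquad\text{for all }\lambda\in\Lambda.\tag{22}$$

Let $\mu''$ be the empirical distribution of the last $N$ observations, and set

$$\mathcal A=\{\nu:\ \nu h\le\mu''h+w(h)\ \text{ for all }h\in\mathcal F\}.$$

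This convex set contains $\mu''$. The chosen admissible sequence is independent of $\mu''$, and $\gamma\le\tilde\gamma$ by (21). Lemma 3.2 therefore gives $|(\mu''-\mu)h|\le w(h)$ for all $h\in\mathcal F$, with high probability. In that case $\mu\in\mathcal A$, which also gives the first set relation in (20).

On the same event, $\nu h\le\mu h+2w(h)$ for all $\nu\in\mathcal A$ and $h\in\mathcal F$. Let $\hat x_\lambda$ be the decision component of $\hat y_\lambda$. By (2) and (22), for $\lambda\in\Lambda$,

$$
v_{\mathcal A}(\lambda)\le\lambda\cdot Z^{\mathcal A}(\hat x_\lambda)\le\sum_j\lambda_j\sup_{\nu\in\mathcal A}\nu\psi_j(\hat y_\lambda^j)\le v(\lambda)+2\varepsilon.
$$

Lemma 4.1, applied to $\mathcal A$ and to $\{\mu\}$, gives $v_{\mathcal A}\le v+3\varepsilon$ on $\Delta$. Use (6), replace $\varepsilon$ by $\varepsilon/3$, and take $u$ to be a large multiple of $\log(1/\beta)$. □

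## 6 Optimality of the sample size

We now show that no procedure improves on (16) in the worst case. The construction takes the random maximum of hinge functions from Feldman (2016) and adds linear objectives that make each hinge visible on the frontier.

**Theorem 6.1** *There is an absolute constant $c>0$ with the following property. Let $m\ge1$, $0<\varepsilon\le1/200$ and $0<\beta\le1/8$. There is a problem satisfying Assumption A, with $X$ the unit ball of $\mathbb R^m$, $T=\{0\}$ and $\Omega$ finite, on which any rule that solves (R), (F) or (S) with probability at least $1-\beta$ for every $\mu$ needs*

$$N\ge c\big(N_m(\varepsilon)+\varepsilon^{-2}\log(1/\beta)\big).$$

*Proof* It suffices to treat (F) and (S), and to obtain each of the two terms separately.

Let $1\le k\le(192\varepsilon)^{-2}$. Let $\mathcal S$ be a family of $k$-subsets of $\{1,\dots,m\}$ whose pairwise intersections have at most $k/2$ elements. Put $x^S=\mathbf1_S/\sqrt k$, $\lambda^S=\mathbf1_S/k$, $\Omega=\{0,1\}^{\mathcal S}$, and

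$$\psi_j(x,\omega)=-\frac{x_j}4+\frac12\max_{S\in\mathcal S}\omega_S\Big(\langle x^S,x\rangle-\frac78\Big)_+.\tag{23}$$

Assumption A holds. For $S\ne S'$ we have $\|x^S+x^{S'}\|\le\sqrt3<7/4$. So at most one hinge is positive at any point of $X$.

Set $\rho=1/(2\sqrt k)$ and $\delta=48\varepsilon\le\rho/2$. Let the coordinates $\omega_S$ be independent, with means $p_S\in\{\rho-\delta,\rho+\delta\}$. Writing $a=\langle x^S,x\rangle$, we have

$$2\lambda^S\cdot z(x,\mu)\ge-\rho a+p_S(a-7/8)_+,$$

with equality when $x=ax^S$ and $0\le a\le1$. There are two cases.

- If $p_S=\rho+\delta$, then $v_\mu(\lambda^S)=-7\rho/16$. Every $\varepsilon$-optimal $x$ has $a\le7/8+1/24<15/16$.
- If $p_S=\rho-\delta$, then $v_\mu(\lambda^S)=-7\rho/16-3\varepsilon$. Every $\varepsilon$-optimal $x$ has $a\ge1-1/24>15/16$.

A solution of (F) or (S) therefore determines every $p_S$.

Let $\mu^0$ have all means equal to $\rho-\delta$, and let $\mu^S$ differ from it only in $p_S=\rho+\delta$. Bounding the Kullback–Leibler divergence by the $\chi^2$ divergence gives

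$$\mathrm{KL}(\mu^S\|\mu^0)\le16\delta^2/\rho\lesssim\varepsilon^2\sqrt k.\tag{24}$$

We use two standard testing inequalities (Tsybakov, 2009, Chap. 2).

First take $k=1$ and $\mathcal S=\{\{1\}\}$. The Bretagnolle–Huber inequality gives $N\,\mathrm{KL}(\mu^S\|\mu^0)\ge\log(1/(4\beta))$. Hence $N\gtrsim\varepsilon^{-2}\log(1/\beta)$. This also gives the term $N_m(\varepsilon)$ when $m<64$.

For $m\ge64$, take $k=\lfloor\min\{m/64,(192\varepsilon)^{-2}\}\rfloor$. There is a family as above with $|\mathcal S|\ge(m/(4k))^{k/2}\ge4$ (Foucart & Rauhut, 2013, Lemma 10.12). Under $\mu^S$ the rule identifies $S$ with probability at least $7/8$. Fano's inequality gives

$$N\max_S\mathrm{KL}(\mu^S\|\mu^0)\ge\tfrac78\log|\mathcal S|-\log2\ge\tfrac38\log|\mathcal S|.$$

By (24), $N\gtrsim\varepsilon^{-2}\sqrt k\log(m/(4k))$. Since $k$ is of order $\min\{m,\varepsilon^{-2}\}$ and $m/(4k)\ge16$, this is at least a constant times $N_m(\varepsilon)$. □

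**Remark 6.1** Theorems 5.2 and 6.1 show that the three tasks have the same worst-case sample complexity. Fix $\beta=1/8$ and let $N\ge C\log(2m)$. Solving (1) for $\varepsilon$, the smallest achievable worst-case efficiency loss is of order

$$
\Big(\frac{\log(em^{3/2}/N)}N\Big)^{1/3}\quad\text{if }N\le m^{3/2},\qquad\qquad\frac{m^{1/4}}{\sqrt N}\quad\text{if }N\ge m^{3/2}.
$$

## 7 Applications

Preferences are often chosen after the frontier has been inspected. The guarantee (20) allows this, including for nonlinear scalarizations.

**Proposition 7.1** *Suppose that (20) holds.*

*(i) If $\hat x$ is weakly efficient for (DRMP), then no $x\in X$ satisfies $z_j(x,\mu)<z_j(\hat x,\mu)-\varepsilon$ for all $j$.*

*(ii) Let $\Phi:\mathbb R^m\to\mathbb R$ be nondecreasing and $1$-Lipschitz in the maximum norm, possibly depending on the data. Every minimizer $\hat x$ of $\Phi\circ Z^{\mathcal A}$ satisfies*

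$$\Phi(z(\hat x,\mu))\le\Phi(Z^{\mathcal A}(\hat x))\le\min_{x\in X}\Phi(z(x,\mu))+\varepsilon.$$

*Proof* Coverage gives $z(\hat x,\mu)\le Z^{\mathcal A}(\hat x)$. For each $x$, (20) gives an $x'$ with $Z^{\mathcal A}(x')\le z(x,\mu)+\varepsilon\mathbf1$. In (i), this $x'$ would strictly dominate $\hat x$ in (DRMP). In (ii), apply $\Phi$ to both inequalities. □

We turn to the vector CVaR model of La Torre and Rocca (2024). Let $X$ be a compact convex subset of the unit ball, for instance the portfolio set $\{x\ge0:\sum_ix_i\le1\}$. Let the losses $\phi_j\in[-1,1]$ be convex and $1$-Lipschitz in $x$ for the Euclidean norm. They play the role of the negatives of concave portfolio aggregators.

**Proposition 7.2** *Let $z_j(x,\mu)=\mathrm{CVaR}_\alpha(\phi_j(x,\cdot))$, with $0<\alpha\le1$, $0<\varepsilon\le1/200$ and $0<\beta\le1/8$. For any number of assets, tasks (R), (F) and (S) can be solved with probability $1-\beta$ from*

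$$C\big(N_m(\alpha\varepsilon)+(\alpha\varepsilon)^{-2}\log(1/\beta)\big)$$

*observations. In the worst case over $X$ and the losses, each task needs at least $c\,\alpha^{-1}(N_m(\varepsilon)+\varepsilon^{-2}\log(1/\beta))$ observations. For fixed $\alpha$ the two bounds have the same order.*

*Proof* Use the representation of Sect. 2 with $T=[-1,1]$. Assumption A holds after dividing the variables by $\sqrt2$ and multiplying the losses by $\alpha/3$. Theorem 5.2 gives the upper bound.

For the lower bound, add to (23) an outcome of probability $1-\alpha$ on which all losses equal $-1$. The CVaR under the new distribution equals the expectation under the old one, and the divergence in (24) is multiplied by $\alpha$. □

### 7.1 Computational considerations

The estimator of Theorem 5.1 is the ordinary sample average approximation, which requires one convex program per weight of interest. The rule of Theorem 5.2 searches over exponentially many candidates and admissible sequences. It identifies the statistical limit, and we make no claim that it is computationally efficient.

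## 8 Discussion

The two regimes have a common explanation. Weights spread over $k\le m$ objectives can expose about $\exp(k\log(em/k))$ separate parts of the frontier. By Lemma 4.1 and (7), convexity limits the variance of the new nonlinear noise at that scale to order $k^{-1/2}$. The product of entropy and variance is $\sqrt k\log(em/k)$, and only $k\le\min\{m,\varepsilon^{-2}\}$ matters. Dividing the largest such product by $\varepsilon^2$ gives (1).

The results have limits. They are worst-case statements over bounded Euclidean Lipschitz losses of unrestricted dimension, and particular models may need less data. The lower bound uses a Euclidean ball, so it is not asserted for the portfolio simplex. Proposition 7.2 leaves a gap in the dependence on $\alpha$. We also do not know whether an optimal ambiguity set can be built and used in polynomial time.

## 9 Conclusion

For convex problems satisfying Assumption A, we have determined the smallest worst-case efficiency loss that a sample of given size allows. It does not grow with the number of decision variables, and it changes from a cube-root rate to $m^{1/4}/\sqrt N$ when $N$ reaches $m^{3/2}$. With a suitable ambiguity set, the distributionally robust model attains this limit, and so certifies the whole frontier with the same order of data that is needed to estimate it.
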